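# Pareto Robustly Optimal Allocation of Multiple Goods with Costly Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal who cannot use money selects a set of winners from a family of feasible sets. Each agent privately knows the value he would create for her, she can verify reports at a cost, and she maximizes her worst-case expected payoff over an ambiguity set. For one good and perfect verification, Bayrak, Koçyiğit, Kuhn and Pınar found Pareto robustly optimal mechanisms for support-only ambiguity sets, Markov ambiguity sets, and Markov ambiguity sets with independent types. We extend all three theorems to every family of feasible sets. Our mechanisms are explicit and deterministic, and they are Pareto robustly optimal among all randomized ex-post incentive compatible mechanisms. We also allow limited penalties and, more generally, any positive convex cost of verification strength, although general costs under independent types require the feasible sets to form a matroid. For linear costs, we further solve the problem for products of marginal ambiguity sets that have least elements, in first-order dominance for arbitrary feasible sets and in the increasing convex order for matroids. These cases cover Kolmogorov and Wasserstein balls, respectively. Among downward-closed families, the construction for the increasing convex order succeeds in all instances exactly for matroids.

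## 1. Introduction

A funding agency awards several grants, a university fills positions subject to departmental quotas, and a city chooses projects that fit within a budget. In each case a principal ("she") selects a set of agents without charging them. Every agent ("he") wants to be selected and knows his type, which is the value he would create for the principal. She can verify claims, but verification is costly.

Ben-Porath et al. [3] solve this problem for one good and a known distribution of independent types. Bayrak et al. [2] assume only that the distribution lies in an ambiguity set. Many mechanisms then attain the optimal worst-case payoff, so they seek one that is *Pareto robustly optimal*: it is worst-case optimal, and no other mechanism does at least as well under every admissible distribution and better under some. Their main results [2, Theorems 2, 4 and 6] identify such a mechanism for each of three ambiguity sets. They leave open the cases of multiple goods, limited penalties and imperfect inspection.

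With several goods, two obstacles arise. First, the proofs in [2] repeatedly infer from a mechanism's payoff in one scenario which agents must lose there. When whole groups of agents tie, the payoff no longer reveals this, and a competing mechanism might exploit the tie to gain elsewhere. Second, two agents may be feasible together while each of them excludes a third. Each can then win without inspection on the strength of the other's report, which can destroy even worst-case optimality.

We work with *index mechanisms*. They assign each agent the larger of a threshold and his report net of the verification cost, and they select a feasible set of maximal total index. Our contributions are as follows.

(i) For support-only ambiguity sets, we construct a family of Pareto robustly optimal index mechanisms for arbitrary feasible sets and arbitrary positive convex verification costs (Theorem 1).

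(ii) In the same generality, we construct a Pareto robustly optimal mechanism for Markov ambiguity sets. It keeps this property when positive upper bounds on variances or mean absolute deviations are added (Theorem 2).

(iii) For linear costs, we treat products of marginal ambiguity sets with least elements. The order is first-order dominance for arbitrary feasible sets and the increasing convex order for matroids (Theorem 3). This goes beyond [2] even for one good. The matroid assumption is sharp for this construction among downward-closed families (Proposition 2).

(iv) For Markov ambiguity sets with independent types, we solve the problem for matroids with positive convex costs, and for arbitrary feasible sets with linear costs or limited penalties (Theorem 4).

Each of the three theorems of [2] is a special case. All our proofs of non-dominance rest on one induction over product distributions, ordered to match a lexicographic tie-breaking rule (Proposition 1).

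*Literature Review.* Index rules and the threshold equation (7) come from the Bayesian theory. See [3] for one good, Ben-Porath et al. [4] and Chua et al. [6] for several goods, Erlanson and Kleiner [7] for collective decisions, and Hu and Li [8] for goods of different qualities. Proposition 1(i) restates that theory in our notation, and we do not claim it as new. Limited penalties under a known prior are studied in [11, 12].

Under ambiguity, Bayrak et al. [1] consider discrete types, including priors ordered by first-order dominance. Chen et al. [5] show that a constant allocation is worst-case optimal when the means are known, and they note that this persists with several goods or limited penalties. The content of Theorems 1, 2 and 4 therefore lies in Pareto robust optimality rather than in the optimal values. Least marginals also appear in robust matroid selection [14].

Pareto robust optimality is due to Iancu and Trichakis [9], and Kambhampati [10] studies related refinements. From [2], the closest work, we borrow two ideas: propagating information inductively along the incentive constraints, and testing dominance under Markov ambiguity with two-point distributions.

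Section 2 presents the model and the induction. Sections 3, 4 and 5 treat support-only ambiguity, Markov ambiguity and independent types. Section 6 concludes, and the appendix contains the proofs.

*Notation.* We write $\mathcal P_0(\mathcal S)$ for the set of Borel distributions on $\mathcal S$, $\delta_y$ for the Dirac distribution at $y$, $e_i$ for the $i$th unit vector and $\succeq$ for the lexicographic order. Random variables carry tildes. Sets of agents are identified with their incidence vectors, and $0\cdot\infty=0$.

## 2. Problem Statement and Preliminaries

There are $I\ge2$ agents. Agent $i$ has type $t_i\in\mathcal T_i=[\underline t_i,\overline t_i]$, where $0\le\underline t_i<\overline t_i<\infty$, and $\mathcal T=\prod_i\mathcal T_i$. The set of winners must belong to a nonempty family $\mathcal F\subseteq\{0,1\}^I$, and each winner receives one good. Put
$$h(v)=\max_{x\in\mathcal F}v^\top x .$$
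We call $\mathcal F$ a matroid if it consists of the independent sets of a matroid. Examples are one good, $n$ identical goods, and quotas on nested groups.

The principal may inspect a winner $i$ with *strength* $a\in[0,1]$. A lying winner then loses the good with probability $a$, or equivalently the fraction $a$ of its benefit. A truthful winner loses nothing. The cost $C_i:[0,1]\to[0,\infty]$ is convex, with $C_i(0)=0$ and $C_i(a)>0$ for $a>0$. By convexity, randomizing the strength saves nothing. Set $c_i=C_i(1)\in(0,\infty]$. Two cases deserve names.

- Agent $i$ has *linear costs* if $C_i(a)=c_ia$ with $c_i<\infty$. This is perfect verification performed with probability $a$, as in [2, 3].
- Agent $i$ faces *limited penalties* if $c_i=\infty$. For instance, if an inspection costs $\kappa>0$ and recovers only a fraction $\rho\in(0,1)$ of the benefit, then $C_i(a)=\kappa a/\rho$ for $a\le\rho$ and $C_i(a)=\infty$ otherwise.

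A *mechanism* is a pair of Borel maps $p,q:\mathcal T\to[0,1]^I$. Here $p_i$ is agent $i$'s probability of winning, and $q_i$ is this probability times the strength of his inspection. We require feasibility and ex-post incentive compatibility, that is, for all $i$, $t$ and $t_i'$,
$$p(t)\in\operatorname{conv}\mathcal F,\qquad q_i(t)\le p_i(t),\qquad p_i(t)\ge p_i(t_i',t_{-i})-q_i(t_i',t_{-i}).$$
Let $\mathcal X$ be the set of these mechanisms. In terms of the *floor* $\phi_i(t_{-i})=\inf_{t_i}p_i(t_i,t_{-i})$, incentive compatibility reads
$$p_i(t)-q_i(t)\le\phi_i(t_{-i})\le p_i(t).\tag{1}$$

The expected cost of inspecting agent $i$ is $k_i=p_iC_i(q_i/p_i)$, with $k_i=0$ if $p_i=0$. It vanishes exactly when $q_i=0$. The principal's payoff is
$$u(t)=\sum_i\big(p_i(t)t_i-k_i(t)\big)\in[-\infty,h(t)].$$
Given an ambiguity set $\mathcal P\subseteq\mathcal P_0(\mathcal T)$, she solves
$$z^\star=\sup_{(p,q)\in\mathcal X}\ \inf_{\mathbb P\in\mathcal P}\ \mathbb E_{\mathbb P}[u].\tag{MDP}$$
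For $\mathcal F=\{0,e_1,\dots,e_I\}$ and linear costs, this is the problem studied in [2].

**Definition 1 (Pareto Robust Optimality).** A mechanism with payoff $u'$ *weakly dominates* one with payoff $u$ if $\mathbb E_{\mathbb P}[u']\ge\mathbb E_{\mathbb P}[u]$ for all $\mathbb P\in\mathcal P$. It *dominates* it if, in addition, one of these inequalities is strict. A mechanism is *Pareto robustly optimal* if it solves (MDP) and no member of $\mathcal X$ dominates it.

Our mechanisms are parametrized by *thresholds* $\nu\in\mathcal T$ and *signs* $\sigma\in\{-1,0,1\}^I$. Define the *index* $w_i$ and the remainder $g_i$ by
$$w_i(t_i)=\max\{\nu_i,\,t_i-c_i\},\qquad g_i(t_i)=t_i-w_i(t_i)=\min\{t_i-\nu_i,\,c_i\}.$$
Call $t_i$ *low* if $t_i-c_i<\nu_i$, or if $t_i-c_i=\nu_i$ and $\sigma_i=1$. In particular, $\nu_i$ is low. Let $\ell_i(t_i)$ be $1$ for low types and $0$ otherwise. The *priority* of agent $i$ is
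$$\lambda_i(t_i)=\big(w_i(t_i),\ \sigma_i\ell_i(t_i)e_i,\ e_i\big)\in\mathbb R^{1+2I},$$
and the priority of an allocation $x$ is
$$\Lambda(x,t)=\sum_ix_i\lambda_i(t_i)=\big(w(t)^\top x,\ \sigma_1\ell_1(t_1)x_1,\dots,\sigma_I\ell_I(t_I)x_I,\ x_1,\dots,x_I\big).$$

**Definition 2 (Index Mechanism).** The index mechanism $(p^\star,q^\star)$ with parameters $(\nu,\sigma)$ lets $p^\star(t)$ be the unique lexicographic maximizer of $\Lambda(\cdot,t)$ over $\mathcal F$. It sets
$$\phi_i^\star(t_{-i})=p_i^\star(\nu_i,t_{-i}),\qquad q_i^\star(t)=p_i^\star(t)-\phi_i^\star(t_{-i}).$$

The mechanism thus maximizes the total index. It breaks ties by going through the low agents in order, favoring those with sign $1$ and disfavoring those with sign $-1$. A winner is inspected, at full strength, exactly when he would have lost by reporting his threshold.

**Lemma 1.** *Every index mechanism belongs to $\mathcal X$ and has floors $\phi_i^\star\in\{0,1\}$. If $t_i$ is low, then $p_i^\star(t)=\phi_i^\star(t_{-i})$. Each winner contributes either $t_i$ or $w_i(t_i)$ to the payoff $u^\star$, and*
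$$u^\star(t)=h(w(t))+\sum_i\phi_i^\star(t_{-i})\,g_i(t_i).\tag{2}$$

**Remark 1.** Consider one good and linear costs, and put $y=\max_{j\ne1}(t_j-c_j)$. The *favored-agent mechanism* with favored agent 1 and threshold $\nu_1$ earns $t_1$ if $y<\nu_1$ and $\max_i(t_i-c_i)$ if $y>\nu_1$. In the terminology of [2], it has type (i) if it earns the former amount at $y=\nu_1$, and type (ii) if it earns the latter.

The index mechanism has the payoff of type (i) if $\sigma_1=1$ and $\nu_1\ge\nu_j$ for all $j$. It has the payoff of type (ii) if $\sigma_1=-1$ and $\nu_1>\nu_j$ for all $j\neq1$. Indeed, in both cases $\phi_j^\star=0$ for $j\ne1$, while $\phi_1^\star$ is the indicator of $y\le\nu_1$ or of $y<\nu_1$, respectively. The claim follows from (2). $\square$

To compare an arbitrary $(p,q)\in\mathcal X$ with an index mechanism, define
$$s(t)=h(w(t))-w(t)^\top p(t)\ge0,\qquad r_i(t)=\big(p_i(t)-\phi_i^\star(t_{-i})\big)g_i(t_i)-k_i(t).$$
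Since $t_i=w_i+g_i$, equation (2) gives
$$u-u^\star=\sum_ir_i-s.\tag{3}$$
We control the terms $r_i$ with two kinds of test distributions.

**Definition 3 (Anchors and Probes).** Let $\mathbb Q\in\mathcal P_0(\mathcal T_i)$, and suppose that $\mathbb Q$ is a Dirac distribution or that agent $i$ has linear costs. Then $\mathbb Q$ is an *anchor* if $\mathbb E_{\mathbb Q}[g_i]=0$, and a *probe* if $\sigma_i\mathbb E_{\mathbb Q}[g_i]>0$.

Thus $\delta_{\nu_i}$ is always an anchor, and $\delta_y$ is a probe whenever $\sigma_i(y-\nu_i)>0$.

**Lemma 2.** *Fix $(p,q)\in\mathcal X$, an agent $i$, a profile $t_{-i}$ and $\mathbb Q\in\mathcal P_0(\mathcal T_i)$. Assume one of the following.*

*(a) $\mathbb Q$ is an anchor.*

*(b) $\mathbb Q$ is a probe, and $\sigma_i\big(\phi_i(t_{-i})-\phi_i^\star(t_{-i})\big)\le0$.*

*(c) $\phi_i(t_{-i})=\phi_i^\star(t_{-i})$.*

*Then $\mathbb E_{\mathbb Q}[r_i(\tilde t_i,t_{-i})]\le0$. If equality holds, then $p_i(t)=\phi_i(t_{-i})$ for $\mathbb Q$-almost every $t_i$ with $t_i-c_i<\nu_i$. In case (b), equality also implies $\phi_i(t_{-i})=\phi_i^\star(t_{-i})$.*

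Part (ii) of the next proposition is our main tool.

**Proposition 1.** *Fix an index mechanism and any $(p,q)\in\mathcal X$.*

*(i) If $\mathbb P$ is a product of anchors, then $\mathbb E_{\mathbb P}[u]\le\mathbb E_{\mathbb P}[u^\star]=\mathbb E_{\mathbb P}[h(w(\tilde t))]$.*

*(ii) Let the families $\mathcal Q_i\subseteq\mathcal P_0(\mathcal T_i)$ be nonempty. Assume that $\mathcal Q_i$ contains an anchor and a probe if $\sigma_i\ne0$, and that it consists of anchors if $\sigma_i=0$. If $\mathbb E_{\mathbb P}[u]\ge\mathbb E_{\mathbb P}[u^\star]$ for every product $\mathbb P=\bigotimes_i\mathbb P_i$ with $\mathbb P_i\in\mathcal Q_i$, then equality holds for every such product.*

The proof moves each marginal through three stages: anchor, probe, and the distribution of interest. At the anchor, a weakly dominating mechanism must also maximize the total index. Once the floors of agents $1,\dots,i-1$ are known to be unchanged, the tie-breaking rule allows the floor of agent $i$ to move in only one direction. The probe makes such a move strictly costly, so this floor is unchanged too. After that, no distribution of his type yields a gain. Running through the stages like the digits of a ternary counter makes each fact available when it is needed.

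## 3. Support-Only Ambiguity Sets

Let $\mathcal P=\mathcal P_0(\mathcal T)$. No mechanism earns more than $h(\underline t)$ in scenario $\underline t$. The next lemma supplies a matching guarantee and is used again in Section 4.

**Lemma 3.** *Let $B\in\mathcal F$. If $\nu_j=\underline t_j$ for all $j\notin B$, then $u^\star(t)\ge\sum_{i\in B}\min\{t_i,\nu_i\}$ for all $t\in\mathcal T$.*

**Theorem 1.** *Let $\mathcal P=\mathcal P_0(\mathcal T)$, and let $B$ maximize $\sum_{i\in B}\underline t_i$ over $\mathcal F$. Choose any $\nu\in\mathcal T$ with $\nu_j=\underline t_j$ for $j\notin B$. Choose any $\sigma\in\{-1,1\}^I$ such that $\sigma_i=1$ whenever $\nu_i=\underline t_i$ and $\sigma_i=-1$ whenever $\nu_i=\overline t_i$. Then the index mechanism is Pareto robustly optimal, and $z^\star=h(\underline t)$.*

**Remark 2.** Take one good and linear costs, and label the agents so that $\underline t_1$ is maximal. By Remark 1, the choice $\nu=\underline t$ recovers [2, Theorem 2]. Theorem 1 shows that *every* threshold in $[\underline t_1,\overline t_1]$ is Pareto robustly optimal, with type (i) at the left endpoint, type (ii) at the right endpoint, and either type in between.

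For favored agent 1 and types (i) and (ii), this list is complete up to equality of payoffs. Any other choice departs from one of the two endpoint mechanisms in one of two ways. It earns $\max\{t_1-c_1,y\}$ instead of $t_1$ in some scenarios with $y\le\underline t_1$, or it earns $t_1$ instead of $y$ in some scenarios with $y\ge\overline t_1$. Neither change ever increases the payoff. $\square$

## 4. Markov Ambiguity Sets

As in [2], fix bounds $\underline t_i<\underline\mu_i<\overline\mu_i<\overline t_i$ and define the Markov ambiguity set
$$\mathcal M=\big\{\mathbb P\in\mathcal P_0(\mathcal T):\ \underline\mu\le\mathbb E_{\mathbb P}[\tilde t]\le\overline\mu\big\}.\tag{4}$$
Call $\mathcal P\subseteq\mathcal M$ *rich* if, for every finitely supported $\mathbb Q\in\mathcal M$ with mean $m$,
$$(1-\varepsilon)\delta_m+\varepsilon\mathbb Q\in\mathcal P\quad\text{for some }\varepsilon\in(0,1].\tag{5}$$
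The set $\mathcal M$ is rich. It stays rich if we add finitely many constraints $\mathbb E_{\mathbb P}[f(\tilde t-\mathbb E_{\mathbb P}[\tilde t])]\le b$ with $f$ continuous and $f(0)<b$. Positive upper bounds on variances and mean absolute deviations have this form.

**Theorem 2.** *Let $\mathcal P\subseteq\mathcal M$ be rich, and let $B$ maximize $\sum_{i\in B}\underline\mu_i$ over $\mathcal F$. The index mechanism with*
$$(\nu_i,\sigma_i)=(\overline t_i,-1)\ \text{ for } i\in B,\qquad(\nu_j,\sigma_j)=(\underline t_j,1)\ \text{ for } j\notin B$$
*is Pareto robustly optimal, and $z^\star=h(\underline\mu)$. Every mechanism that weakly dominates it has the same payoff in every scenario.*

With $n<I$ identical goods, $B$ consists of $n$ agents with the highest lower mean bounds. They are never inspected. An outsider displaces one of them only if his net report reaches that member's highest possible type, and he is then inspected. For $n=1$, linear costs and $\mathcal P=\mathcal M$, we recover [2, Theorem 4].

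**Remark 3.** If all agents face limited penalties, then all types are low, and every index mechanism is a constant allocation without inspection. Theorems 1 and 2 then say that no use of partial penalties dominates this allocation, however cheap inspection is and however close the recovered fraction is to one. $\square$

## 5. Ambiguity Sets with Independent Types

We now consider ambiguity sets of the form
$$\mathcal P=\Big\{\bigotimes_i\mathbb P_i:\ \mathbb P_i\in\mathcal P_i\text{ for all }i\Big\},\qquad\mathcal P_i\subseteq\mathcal P_0(\mathcal T_i).\tag{6}$$
The families $\mathcal P_i$ need not be convex or closed. A member $\mathbb P_i^\circ\in\mathcal P_i$ is *least in first-order dominance* if it minimizes $\mathbb E_{\mathbb P_i}[f]$ over $\mathcal P_i$ for every continuous nondecreasing $f$. It is *least in the increasing convex order* if it does so for every continuous nondecreasing convex $f$.

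Given $\mathbb P_i^\circ$, define $\nu_i$ by
$$\mathbb E_{\mathbb P_i^\circ}\big[\min\{\tilde t_i-\nu_i,\,c_i\}\big]=0.\tag{7}$$
The left-hand side is concave in $\nu_i$, positive below $\underline t_i$ and negative above $\overline t_i$. Hence the root is unique and lies in $\mathcal T_i$. Next, set
$$\sigma_i=\begin{cases}1&\text{if }\mathbb E_{\mathbb Q}[g_i]>0\text{ for some }\mathbb Q\in\mathcal P_i,\\0&\text{if }\mathbb E_{\mathbb Q}[g_i]=0\text{ for all }\mathbb Q\in\mathcal P_i,\\-1&\text{otherwise.}\end{cases}\tag{8}$$

**Theorem 3.** *Let $\mathcal P$ have the form (6), and let $\mathbb P^\circ=\bigotimes_i\mathbb P_i^\circ\in\mathcal P$. Assume that either*

*(a) every $\mathbb P_i^\circ$ is least in first-order dominance, or*

*(b) $\mathcal F$ is a matroid and every $\mathbb P_i^\circ$ is least in the increasing convex order.*

*For each agent $i$ whose costs are not linear, assume also that $\mathbb P_i^\circ$ is a Dirac distribution and that $\mathcal P_i$ contains a second Dirac distribution. Then the index mechanism given by (7) and (8) is Pareto robustly optimal, and $z^\star=\mathbb E_{\mathbb P^\circ}[h(w(\tilde t))]$.*

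In case (b) the payoff need not be convex in any agent's type, because his report affects whether other agents are inspected. The proof uses the greedy algorithm to order the agents so that each floor depends only on the types of earlier agents. The marginals can then be exchanged one at a time.

**Remark 4.** With linear costs, Theorem 3 covers standard neighborhoods of arbitrary nominal marginals $\hat{\mathbb P}_i$, such as empirical distributions.

*Kolmogorov balls.* Among the distribution functions within uniform distance $\varepsilon$ of the nominal one $\hat F_i$, the function $\min\{1,\hat F_i+\varepsilon\}$ on $\mathcal T_i$ defines the least distribution in first-order dominance. Thus (a) applies.

*Contamination sets.* Among the mixtures $(1-\varepsilon)\hat{\mathbb P}_i+\varepsilon\mathbb Q$, the one with $\mathbb Q=\delta_{\underline t_i}$ is least in first-order dominance. Again (a) applies.

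*Type-1 Wasserstein balls.* Let $\tilde\xi\sim\hat{\mathbb P}_i$, and let the radius satisfy $\varepsilon\le\mathbb E[\tilde\xi]-\underline t_i$; otherwise $\delta_{\underline t_i}$ is least. Choose $\tau\in\mathcal T_i$ with $\mathbb E[(\tilde\xi-\tau)^+]=\varepsilon$. The law of $\min\{\tilde\xi,\tau\}$ lies in the ball. The functions $(\cdot-y)^+$ are nonnegative and 1-Lipschitz, so every $\mathbb P_i$ in the ball satisfies
$$\mathbb E_{\mathbb P_i}[(\tilde t_i-y)^+]\ge\big(\mathbb E[(\tilde\xi-y)^+]-\varepsilon\big)^+=\mathbb E\big[(\min\{\tilde\xi,\tau\}-y)^+\big]\qquad\forall y\in\mathbb R.$$
Up to constants, nonnegative combinations of these functions approximate every continuous nondecreasing convex function uniformly on $\mathcal T_i$. Thus (b) applies whenever $\mathcal F$ is a matroid. $\square$

The *Markov ambiguity set with independent types* consists of the product distributions in (4). Its least marginals in the increasing convex order are $\delta_{\underline\mu_i}$, for which (7) gives $\nu=\underline\mu$. This case already shows that the matroid assumption in (b) cannot be weakened among downward-closed families.

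**Proposition 2.** *If $\mathcal F$ is closed under taking subsets but is not a matroid, then there are linear costs and a Markov ambiguity set with independent types for which no index mechanism with $\nu=\underline\mu$ solves (MDP).*

The remedy is to lower the thresholds of the agents who lose at $\underline\mu$.

**Theorem 4.** *Let $\mathcal P$ be the Markov ambiguity set with independent types, let $B$ maximize $\sum_{i\in B}\underline\mu_i$ over $\mathcal F$, and set $\sigma=(1,\dots,1)$. Then $z^\star=h(\underline\mu)$, and the index mechanism is Pareto robustly optimal in each of the following cases.*

*(a) $\mathcal F$ is a matroid and $\nu=\underline\mu$.*

*(b) $\mathcal F$ is arbitrary, every $j\notin B$ has linear costs or satisfies $c_j\ge\overline t_j-\underline\mu_j$, and*
$$\nu_i=\underline\mu_i\ \text{ for }i\in B,\qquad\nu_j=\min\Big\{\underline\mu_j,\ \underline t_j+c_j\,\frac{\underline\mu_j-\underline t_j}{\overline t_j-\underline\mu_j}\Big\}\ \text{ for }j\notin B.\tag{9}$$

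The cost condition in (b) holds for any combination of linear costs and limited penalties. Case (a) with one good and linear costs recovers [2, Theorem 6]. Unlike the thresholds in [2], those in (9) depend on the verification costs.

## 6. Conclusions

Index mechanisms settle the multiple-good and limited-penalty versions of (MDP) for all three ambiguity sets of [2]. With linear costs, they also handle products of marginal families with least elements, under the conditions of Theorem 3. The structure of $\mathcal F$ plays no role in ruling out dominance. It matters only for the worst-case guarantee under independent types.

Several cases remain open. We have not treated inspections that can wrongly accuse a truthful agent, goods of different qualities, or marginal families without a least element. Under Markov ambiguity with independent types, we also leave open non-matroid constraints in which some agent outside $B$ has nonlinear costs with $c_j<\overline t_j-\underline\mu_j$.

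## Appendix. Proofs

The sets $\{\phi_i<a\}$ are projections of Borel sets, so the floors are universally measurable. We complete all distributions. The functions $u$ and $r_i$ are bounded above, so their expectations exist in $[-\infty,\infty)$ and can be computed as iterated integrals.

**Proof of Lemma 1.** The map $p^\star$ is Borel because it is defined by finitely many comparisons of Borel functions. We first show that
$$\lambda_i(t_i)\succeq\lambda_i(\nu_i)\quad\text{for all }t_i,\qquad\text{with equality if }t_i\text{ is low}.\tag{10}$$
Equality for low types is immediate. If $t_i-c_i>\nu_i$, the first entry increases. In the remaining case $t_i-c_i=\nu_i$ and $\sigma_i\le0$, and the only change is that an entry $\sigma_i$ is replaced by $0$.

By (10), $p_i^\star(t)=\phi_i^\star(t_{-i})$ for low $t_i$. Moreover, changing the report from $\nu_i$ to any $t_i$ adds the same lexicographically nonnegative vector to the priority of every set containing $i$. It leaves all other priorities unchanged. If the set selected at $(\nu_i,t_{-i})$ contains $i$, it is therefore still selected at $t$. Thus $p_i^\star\ge\phi_i^\star=p_i^\star-q_i^\star$. This proves feasibility and incentive compatibility and identifies the floor.

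An uninspected winner contributes $t_i$. An inspected winner is not low, so $c_i<\infty$ and he contributes $t_i-c_i=w_i$. Agent $i$'s contribution is therefore $\phi_i^\star t_i+q_i^\star w_i=p_i^\star w_i+\phi_i^\star g_i$. Summing over $i$ gives (2). $\square$

**Proof of Lemma 2.** We suppress $i$ and $t_{-i}$, so that $\phi\in[0,1]$ and $\phi^\star\in\{0,1\}$ are numbers. Note that $g\le c$, and that $g(t)<c$ exactly when $t-c<\nu$.

Suppose first that the costs are linear. By (1), $k=cq\ge c(p-\phi)$, and so
$$r\le(\phi-\phi^\star)\,g-(p-\phi)(c-g).$$
In each of the three cases $(\phi-\phi^\star)\mathbb E_{\mathbb Q}[g]\le0$, while $(p-\phi)(c-g)\ge0$ everywhere. Hence $\mathbb E_{\mathbb Q}[r]\le0$. Equality forces $p=\phi$ almost surely on $\{g<c\}$. It also forces $(\phi-\phi^\star)\mathbb E_{\mathbb Q}[g]=0$, which gives $\phi=\phi^\star$ in case (b).

Suppose now that the costs are not linear, so that anchors and probes are Dirac distributions.

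*Case (a).* Here $\mathbb Q=\delta_\nu$ and $r(\nu)=-k(\nu)\le0$. Equality gives $q(\nu)=0$, and then $p(\nu)=\phi$ by (1).

*Case (c).* If $\phi=\phi^\star=1$, then $p\equiv1=\phi$ and $r=-k\le0$. If $\phi=\phi^\star=0$, then (1) gives $q=p$, so $r=-p\,(c-g)\le0$. Equality in expectation then forces $p=0$ almost surely on $\{g<c\}$.

*Case (b).* Write $\mathbb Q=\delta_y$. By case (c), it suffices to show that $r(y)<0$ when $\phi\ne\phi^\star$. If $\sigma=1$, then $g(y)>0$ and $\phi<\phi^\star=1$. Thus $r(y)=-(1-p(y))g(y)-k(y)\le0$. Equality would require $p(y)=1$ and $q(y)=0$, and (1) would give the contradiction $\phi=1$. If $\sigma=-1$, then $g(y)<0$ and $\phi>\phi^\star=0$. Thus $r(y)\le p(y)g(y)\le\phi\,g(y)<0$. $\square$

**Proof of Proposition 1.** The inequality in (i) follows from (3) and Lemma 2(a). The equality follows from (2), independence and $\mathbb E[g_i]=0$.

For (ii), fix a product $\mathbb P=\bigotimes_i\mathbb P_i$ with $\mathbb P_i\in\mathcal Q_i$, and let $J=\{i:\sigma_i\ne0\}$. For $i\in J$, choose an anchor $\mathbb P_i^0\in\mathcal Q_i$ and a probe $\mathbb P_i^1\in\mathcal Q_i$, and put $\mathbb P_i^2=\mathbb P_i$. For $a\in\{0,1,2\}^J$, let $\mathbb P^a$ be the product with marginals $\mathbb P_i^{a_i}$ for $i\in J$ and $\mathbb P_i$ for $i\notin J$.

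We show by induction on the rank $\sum_{i\in J}a_i3^i$ that $\mathbb E_{\mathbb P^a}[u-u^\star]=0$ and that the following statements hold $\mathbb P^a$-almost surely.

- (A) $s(t)=0$.
- (B) For every $i$, if $t_i-c_i<\nu_i$, then $p_i(t)=\phi_i(t_{-i})$.
- (C) For every $i\in J$ with $a_i\ge1$, we have $\phi_i(t_{-i})=\phi_i^\star(t_{-i})$.

Fix $a$, and assume these claims for all vectors of smaller rank. Steps 1 and 2 show that, for each agent $i$, Lemma 2 applies to the $i$th marginal of $\mathbb P^a$ at $\mathbb P^a_{-i}$-almost every $t_{-i}$.

**Step 1 (agents not at a probe).** If $i\notin J$ or $a_i=0$, case (a) applies. This covers all agents when $a=0$. If $a_i=2$, lower $a_i$ to $1$. This reduces the rank and leaves the law of $t_{-i}$ unchanged. By (C), case (c) applies almost surely.

**Step 2 (agents at a probe).** Let $a_i=1$, and obtain $b$ from $a$ by setting $b_i=0$. Then (A) and (B) hold under $\mathbb P^b$. For $j\in J$ with $j<i$, obtain $b^j$ from $b$ by setting its $j$th entry to $1$. Since $3^j<3^i$, the rank of $b^j$ is smaller than that of $a$. The law of $t_{-j}$ is the same under $\mathbb P^{b^j}$ and $\mathbb P^b$, so (C) yields
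$$\phi_j(t_{-j})=\phi_j^\star(t_{-j})\quad\mathbb P^b\text{-almost surely, for all }j\in J\text{ with }j<i.\tag{11}$$

Take a scenario $t$ that satisfies (A), (B), (11) and $t_i-c_i<\nu_i$. We compare $\Lambda(p(t),t)$ with $\Lambda(p^\star(t),t)$. Their first entries agree by (A). Consider next an agent $j<i$ with $\sigma_j\ell_j(t_j)\ne0$. He is low, so Lemma 1 and (11) give $p_j^\star(t)=\phi_j(t_{-j})$. If $\sigma_j=1$, then $p_j(t)\ge p_j^\star(t)$ by (1). If $\sigma_j=-1$, being low means $t_j-c_j<\nu_j$, and (B) gives $p_j(t)=p_j^\star(t)$.

Thus each of the first $i$ entries of $\Lambda(p(t),t)$ is at least the corresponding entry of $\Lambda(p^\star(t),t)$. On the other hand, $\Lambda(p^\star(t),t)\succeq\Lambda(p(t),t)$, because $p(t)\in\operatorname{conv}\mathcal F$, the map $\Lambda(\cdot,t)$ is linear, and convex combinations preserve lexicographic inequalities. Hence the first $i$ entries agree, and entry $i+1$ gives $\sigma_ip_i(t)\le\sigma_ip_i^\star(t)$. By (B) and Lemma 1, this means
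$$\sigma_i\big(\phi_i(t_{-i})-\phi_i^\star(t_{-i})\big)\le0.\tag{12}$$

The event $t_i-c_i<\nu_i$ has positive probability under the anchor $\mathbb P_i^0$, since otherwise $\mathbb E_{\mathbb P_i^0}[g_i]=c_i>0$. As (12) does not involve $t_i$, it holds almost surely under $\mathbb P^b_{-i}=\mathbb P^a_{-i}$. So case (b) applies.

**Step 3 (completing the induction).** Lemma 2 now gives $\mathbb E_{\mathbb P^a}[r_i]\le0$ for all $i$. By the hypothesis and (3),
$$0\le\mathbb E_{\mathbb P^a}[u-u^\star]=\sum_i\mathbb E_{\mathbb P^a}[r_i]-\mathbb E_{\mathbb P^a}[s]\le0.$$
Every term therefore vanishes, which proves (A). For each $i$, the inequality of Lemma 2 is then an equality at almost every $t_{-i}$. This proves (B), and it proves (C) when $a_i=1$. For $a_i=2$, statement (C) was obtained in Step 1.

Taking $a=(2,\dots,2)$ gives $\mathbb E_{\mathbb P}[u]=\mathbb E_{\mathbb P}[u^\star]$. $\square$

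**Proof of Lemma 3.** Let $W$ be the set selected at $t$. It maximizes the total index, so
$$\sum_{j\in W\setminus B}w_j\ge\sum_{i\in B\setminus W}w_i\ge\sum_{i\in B\setminus W}\nu_i.$$
For $j\notin B$ we have $w_j=\max\{\underline t_j,t_j-c_j\}\le t_j$. By Lemma 1, each $j\in W\setminus B$ thus contributes at least $w_j$, and each $i\in W\cap B$ contributes at least $\min\{t_i,\nu_i\}$. Adding these bounds proves the claim. $\square$

**Proof of Theorem 1.** Lemma 3 gives $u^\star\ge\sum_{i\in B}\underline t_i=h(\underline t)$, and no mechanism earns more under $\delta_{\underline t}$. So the index mechanism is optimal.

Let $\mathcal Q_i$ consist of all Dirac distributions on $\mathcal T_i$. It contains the anchor $\delta_{\nu_i}$, and the condition on $\sigma_i$ ensures that it contains a probe. All products of these distributions lie in $\mathcal P$. By Proposition 1(ii), a weakly dominating mechanism has $u=u^\star$ on $\mathcal T$, so it does not dominate. $\square$

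**Proof of Theorem 2.** Let $x^\circ$ be the incidence vector of $B$. By Lemma 3, $u^\star(t)\ge t^\top x^\circ$ for all $t$, so the worst-case expected payoff is at least $h(\underline\mu)$. Richness implies $\delta_{\underline\mu}\in\mathcal P$, so this value is optimal.

Put $m=\underline\mu+\eta x^\circ$ with $0<\eta<\min_i(\overline\mu_i-\underline\mu_i)$. Every $x\in\mathcal F$ satisfies $m^\top x\le m^\top x^\circ$. Equality requires both $x\ge x^\circ$ and $\underline\mu^\top x=\underline\mu^\top x^\circ$, and this forces $x=x^\circ$ because all $\underline\mu_i$ are positive. As $\mathcal F$ is finite and $m$ is interior to $\mathcal T$, there is an open ball $U\subseteq\mathcal T$ around $m$ on which $h(t)=t^\top x^\circ$.

Let $(p,q)$ weakly dominate the index mechanism, and put $D=u-u^\star$. On $U$ we have $u\le h\le u^\star$, so $D\le0$ there. Given $t\in\mathcal T$, choose $\alpha\in(0,1)$ so small that $\hat t=(m-\alpha t)/(1-\alpha)$ lies in $U$. The distribution $\alpha\delta_t+(1-\alpha)\delta_{\hat t}$ has mean $m$. By (5), there is $\varepsilon\in(0,1]$ with
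$$0\le(1-\varepsilon)D(m)+\varepsilon\alpha D(t)+\varepsilon(1-\alpha)D(\hat t)\le\varepsilon\alpha D(t).$$
Hence $D\ge0$ on $\mathcal T$. The family of all Dirac distributions on $\mathcal T_i$ contains an anchor and a probe for every $i$. Proposition 1(ii) therefore gives $D=0$ on $\mathcal T$. $\square$

**Proof of Theorem 3.** By (7), each $\mathbb P_i^\circ$ is an anchor. For an agent with linear costs, (8) says that $\mathcal P_i$ contains a probe if $\sigma_i\ne0$ and consists of anchors if $\sigma_i=0$. For any other agent, $\mathbb P_i^\circ=\delta_{\nu_i}$. The second Dirac distribution $\delta_y\in\mathcal P_i$ has $y>\nu_i$, because $\mathbb P_i^\circ$ minimizes the mean. So $\sigma_i=1$, and $\delta_y$ is a probe.

By Proposition 1(ii), the index mechanism is not dominated. By Proposition 1(i), $z^\star\le\mathbb E_{\mathbb P^\circ}[u^\star]=\mathbb E_{\mathbb P^\circ}[h(w(\tilde t))]$. It remains to show that
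$$\mathbb E_{\mathbb P}[u^\star]\ge\mathbb E_{\mathbb P^\circ}[u^\star]\qquad\forall\,\mathbb P\in\mathcal P.\tag{13}$$

*Case (a).* By (2) and independence,
$$\mathbb E_{\mathbb P}[u^\star]=\mathbb E_{\mathbb P}[h(w(\tilde t))]+\sum_i\mathbb E_{\mathbb P}[\phi_i^\star]\,\mathbb E_{\mathbb P_i}[g_i].\tag{14}$$
The functions $g_i$ and $h\circ w$ are continuous and nondecreasing in each argument. Hence $\mathbb E_{\mathbb P_i}[g_i]\ge0$. Replacing one marginal at a time also gives $\mathbb E_{\mathbb P}[h(w(\tilde t))]\ge\mathbb E_{\mathbb P^\circ}[h(w(\tilde t))]$. This proves (13).

*Case (b).* We use the greedy theorem for matroids [13, Chapter 40]. For distinct nonzero real weights, an element belongs to the maximum-weight independent set if and only if its weight is positive and it is not spanned by the elements of larger weight. The theorem also applies to the distinct nonzero vectors $\lambda_j(t_j)$. Indeed, for small $\varepsilon>0$, the linear map $y\mapsto\sum_k\varepsilon^ky_k$ preserves any given finite collection of lexicographic comparisons.

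Consequently, $\phi_i^\star(t_{-i})$ depends on $t_{-i}$ only through the set
$$\{j\ne i:\ \lambda_j(t_j)\succ\lambda_i(\nu_i)\}.$$
By (10), this set always contains every $j$ with $\lambda_j(\nu_j)\succ\lambda_i(\nu_i)$. List the agents as $\pi_1,\dots,\pi_I$ in increasing order of $\lambda_i(\nu_i)$. Then $\phi_{\pi_n}^\star$ depends only on $t_{\pi_1},\dots,t_{\pi_{n-1}}$.

Let $\mathbb H_n$ be the product that uses the marginals of $\mathbb P$ for $\pi_1,\dots,\pi_n$ and those of $\mathbb P^\circ$ for the other agents. Fix $n\ge1$, write $i=\pi_n$, and split (2) as
$$u^\star=\big[h(w)+\phi_i^\star g_i\big]+\sum_{l<n}\phi_{\pi_l}^\star g_{\pi_l}+\sum_{l>n}\phi_{\pi_l}^\star g_{\pi_l}.$$
The first sum does not depend on $t_i$, so it has the same mean under $\mathbb H_{n-1}$ and $\mathbb H_n$. The second sum has mean zero under both, by independence and (7). For fixed $t_{-i}$, the bracket equals
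$$\phi_i^\star t_i+\psi(w_i(t_i)),\qquad\text{where }\psi(v)=h(v,w_{-i})-\phi_i^\star v.$$
The vector $p^\star(\nu_i,t_{-i})$ attains the maximum defining $h(\nu_i,w_{-i})$. Its $i$th entry $\phi_i^\star$ is therefore a subgradient of the convex function $h(\cdot,w_{-i})$ at $\nu_i$. So $\psi$ is convex and nondecreasing on $[\nu_i,\infty)$.

Since $w_i\ge\nu_i$ is convex and nondecreasing, the bracket is a continuous nondecreasing convex function of $t_i$. Hence $\mathbb E_{\mathbb H_n}[u^\star]\ge\mathbb E_{\mathbb H_{n-1}}[u^\star]$. Chaining these inequalities from $\mathbb H_0=\mathbb P^\circ$ to $\mathbb H_I=\mathbb P$ proves (13). $\square$

**Proof of Proposition 2.** A nonempty downward-closed family is a matroid if and only if the augmentation axiom holds for all members $X,Y$ with $|X\setminus Y|=1$ and $|Y\setminus X|=2$ [13, Theorem 39.1]. So there are a set $S$ and distinct agents $a,b,d\notin S$ with
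$$S\cup\{a,b\},\ S\cup\{d\}\in\mathcal F,\qquad S\cup\{a,d\},\ S\cup\{b,d\}\notin\mathcal F.$$
Give every agent $\mathcal T_i=[0,102]$, $\overline\mu_i=101$ and linear costs with $c_i=2$. Set $\underline\mu_a=\underline\mu_b=4$ and $\underline\mu_d=9.6$. Set $\underline\mu_i=100$ on $S$ and $\underline\mu_i=0.1/I$ for all remaining agents. Always selecting $S\cup\{d\}$ guarantees $100|S|+9.6$.

Let $\tilde t_a$ and $\tilde t_b$ be independent and uniform on $\{0,8\}$, and let all other types equal $\underline\mu_i$. This distribution lies in $\mathcal P$. With $\nu=\underline\mu$, we have $w_a,w_b\in\{4,6\}$ and $\mathbb E[g_a]=\mathbb E[g_b]=-1$, while $g_i=0$ for all other agents.

The indices outside $S$ sum to less than $100$, so the selected set contains $S$. The agents outside $S\cup\{a,b,d\}$ have total index at most $0.1$. Hence $a$ and $b$ both win if $w_a+w_b\ge10$, and both lose if $w_a+w_b=8$. It follows that $\phi_a^\star$ is the indicator of $t_b=8$, and symmetrically for $b$. By (2) and independence,
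$$\mathbb E[u^\star]\le100|S|+0.1+\tfrac14(9.6+10+10+12)-\tfrac12-\tfrac12=100|S|+9.5<z^\star.\qquad\square$$

**Proof of Theorem 4.** Always selecting $B$ guarantees $h(\underline\mu)$, and $\delta_{\underline\mu}\in\mathcal P$. Hence $z^\star=h(\underline\mu)$. The set $\mathcal P$ has the form (6), where $\mathcal P_i$ consists of the distributions on $\mathcal T_i$ with mean in $[\underline\mu_i,\overline\mu_i]$.

*Case (a).* By Jensen's inequality, $\delta_{\underline\mu_i}$ is least in the increasing convex order, and $\mathcal P_i$ also contains $\delta_{\overline\mu_i}$. Equations (7) and (8) give $\nu_i=\underline\mu_i$ and $\sigma_i=1$, so Theorem 3(b) applies.

*Case (b).* For $j\notin B$, put $\alpha_j=(\underline\mu_j-\underline t_j)/(\overline t_j-\underline t_j)$ and $\mathbb Q_j=(1-\alpha_j)\delta_{\underline t_j}+\alpha_j\delta_{\overline t_j}$. This distribution has mean $\underline\mu_j$. By (9),
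$$\mathbb E_{\mathbb Q_j}[g_j]=\min\big\{\underline\mu_j-\nu_j,\ (1-\alpha_j)(\underline t_j-\nu_j)+\alpha_jc_j\big\}=0.$$
The function $g_j$ is concave and nondecreasing. It thus lies above its chord over $\mathcal T_j$, which is nondecreasing and, by the last display, vanishes at $\underline\mu_j$. Hence $\mathbb E_{\mathbb P_j}[g_j]\ge0$ for all $\mathbb P_j\in\mathcal P_j$.

Fix $\mathbb P\in\mathcal P$. For $i\in B$ we have $\mathbb E[g_i]\ge\underline\mu_i-\mathbb E[w_i]$, and the right-hand side is nonpositive because $w_i\ge\underline\mu_i$. As $0\le\phi_i^\star\le1$, it follows that $\mathbb E[\phi_i^\star]\,\mathbb E[g_i]\ge\underline\mu_i-\mathbb E[w_i]$. Identity (14) holds for every index mechanism and product distribution. Together with $h(w)\ge\sum_{i\in B}w_i$, it gives
$$\mathbb E_{\mathbb P}[u^\star]\ge\sum_{i\in B}\mathbb E[w_i]+\sum_{i\in B}\big(\underline\mu_i-\mathbb E[w_i]\big)=h(\underline\mu).$$
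So the mechanism is optimal.

Finally, each $\mathcal P_i$ contains the probe $\delta_{\overline\mu_i}$. If $\nu_i=\underline\mu_i$, it contains the anchor $\delta_{\underline\mu_i}$. Otherwise $i\notin B$ and $c_i<\overline t_i-\underline\mu_i$, so agent $i$ has linear costs and $\mathbb Q_i\in\mathcal P_i$ is an anchor. By Proposition 1(ii), the mechanism is not dominated. $\square$
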